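\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Distribution Learnability and Robustness: A Pigeonhole Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-David, Bie, Kamath, and Lechner showed that a learnable class of distributions need not be agnostically learnable. This holds even if corruptions only remove mass and the realizable sample complexity is barely super-linear. Their proof rests on a no-free-lunch lemma from an earlier paper. We give a short, self-contained proof of the full theorem, in which that lemma is replaced by the pigeonhole principle: there are more binary matrices than there are samples a learner could receive. The same count also separates realizable from robust sample compression.
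\end{abstract}

\section{Introduction}

In distribution learning, a learner sees independent draws from an unknown distribution $p$ and must approximate $p$ in total variation distance~\cite{KMRRSS94,DL01}. In the \emph{realizable} setting, $p$ is promised to lie in a known class $\cC$. In the \emph{robust}, or \emph{agnostic}, setting there is no promise, and the permitted error grows in proportion to the distance from $p$ to $\cC$.

For many prediction problems, the same classes are learnable in both settings~\cite{HKLM22}. The main theorem of Ben-David, Bie, Kamath, and Lechner~\cite{BBKL23} says that distribution learning behaves differently. Each distribution in their class has a light atom that announces its identity. This makes the class easy to learn until an adversary deletes the atom. The difficulty lies in showing that what remains cannot be learned from any number of samples, and for this they invoke a lower bound of Lechner and Ben-David~\cite{LB24}.

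We show that this step needs no probabilistic analysis. We keep the identifying atom, but attach it to distributions that are pairwise far apart and so numerous that they outnumber the possible samples. A learner then has too few outputs to approximate them all.

\subsection{Definitions of Learnability}
\label{sec:defs}

All domains are countable, $\N=\{0,1,2,\dots\}$, and logarithms are natural. We write $\delta_x$ for the point mass at $x$ and $U_B$ for the uniform distribution on a finite set $B$. Let $\dtv(p,q)=\sup_E|p(E)-q(E)|$ and $\dtv(p,\cC)=\inf_{q\in\cC}\dtv(p,q)$. A \emph{learner} maps finite samples to distributions. It may be randomized, and its output need not lie in the class. The following notions are those of~\cite{BBKL23}.

\begin{definition}[Subtractive corruption]
For $\eta\in(0,1)$, a distribution $p$ is an \emph{$\eta$-subtractive corruption} of $q$ if $q=(1-\eta)p+\eta r$ for some distribution $r$.
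\end{definition}

\begin{definition}[Learnability and robust learnability]
Each notion below asks for a learner $A$ and a function $n_{\cC}$ such that, for all $\eps,\delta\in(0,1)$ and all integers $n\ge n_{\cC}(\eps,\delta)$, the stated bound holds with probability at least $1-\delta$ when $S\sim p^n$. The class $\cC$ is
\begin{itemize}
\item \emph{realizably learnable} if, for each $p\in\cC$, the bound is $\dtv(A(S),p)\le\eps$;
\item \emph{$\alpha$-robustly learnable} if, for each distribution $p$, the bound is $\dtv(A(S),p)\le\alpha\,\dtv(p,\cC)+\eps$;
\item \emph{subtractively $\alpha$-robustly learnable} if, for each $\eta\in(0,1)$ and each $\eta$-subtractive corruption $p$ of a member of $\cC$, the bound is $\dtv(A(S),p)\le\alpha\eta+\eps$.
\end{itemize}
\end{definition}

A function $g:[1,\infty)\to(0,\infty)$ is \emph{super-linear} if $g(t)/t\to\infty$. A super-linear function given only on the integers is extended by rounding its argument, in either direction. We do not assume that $g$ is monotone.

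\subsection{Results and Techniques}

We reprove the main result of~\cite{BBKL23} (Theorems~2.1 and~2.2 there) with the same sample complexity bound. As there, a single countable class of finitely supported distributions works for every $\alpha$.

\begin{theorem}[Informal]
\label{thm:informal-main}
Some class is realizably learnable from a nearly linear number of samples, yet has no robust learner, even against subtractive corruption alone.
\end{theorem}

The lower bound comes from the following count. To a $d\times d$ binary matrix $M$, associate the distribution of $(x,Mx)$ for a uniform $x\in\F_2^d$. Distinct matrices give distributions at distance at least $1/2$, so approximating the distribution amounts to identifying the matrix. But a matrix has $d^2$ bits, while $n$ sample points have only $2dn$. When $d>2n$, some matrix is therefore identified by no sample at all. Section~\ref{sec:main} gives the complete proof, which uses no outside results.

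The count does not depend on how the sample is produced. It therefore applies equally to a message chosen by an encoder who knows the target, and we recover a second result of~\cite{BBKL23} in Section~\ref{sec:compression}.

\begin{theorem}[Informal]
\label{thm:informal-compression}
Some class can be compressed to one sample point in the realizable setting, yet has no robust compression scheme.
\end{theorem}

\subsection{Related Work}

The theorem and the outline of the construction are due to~\cite{BBKL23}. Specifically, we take from them the identifying atom, the idea of making its mass vanish faster than that of the hard part, and the realizable learner with its analysis. They in turn took from~\cite{LB24} the device of diluting hard distributions with a shared heavy atom. A related ``trapdoor'' construction is used for private learning in~\cite{BKMS24}.

Our contribution is the lower bound argument, together with a choice of weights that reduces the final comparison of parameters to $k>4(\alpha+1)$. The proof in~\cite{BBKL23} cites Lemma~3 of~\cite{LB24}, which states that learning $\{(1-\gamma)\delta_0+\gamma U_B: B\subseteq\{1,\dots,4n\}\}$ to error $\gamma/8$ with confidence $6/7$ takes at least $n$ samples. That lemma is established by a no-free-lunch argument in the appendix of~\cite{LB24}. Lechner, Bie, and Kamath~\cite{LBK25} later gave a different lower bound for the class of~\cite{BBKL23}, aimed at adaptive adversaries. They choose a random target, compare the resulting sample distributions using a birthday bound, and then reduce testing to learning. Both routes reason about the law of the sample. Ours uses only the number of possible samples. The price is that defeating $n$ samples takes us a domain of size exponential in $n$, where~\cite{LB24} needs only linear size. This does not affect the theorem, which asks only that no finite $n$ suffice.

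The ingredients of our count are classical. Comparing a packing with the number of outputs of a learner appears in the work of Benedek and Itai~\cite{BI91} on classification, and can be seen as the crudest form of Fano's method~\cite{Yu97}. That distinct matrices disagree on at least half of all binary vectors is the observation behind Freivalds' algorithm~\cite{Fre77}. Distributions generated by parities were studied in~\cite{KMRRSS94}. To our knowledge, these ingredients have not previously been used to prove this separation.

\section{A Learnable Class Need Not Be Robustly Learnable}
\label{sec:main}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal-main}]
\label{thm:main}
For every super-linear $g$ there is a countable class $\cQ_g$ of finitely supported distributions such that
\begin{itemize}
\item $\cQ_g$ is realizably learnable with $n_{\cQ_g}(\eps,\delta)=\log(1/\delta)\,g(1/\eps)$;
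\item for every $\alpha\in\mathbb{R}$, the class $\cQ_g$ is neither subtractively $\alpha$-robustly learnable nor $\alpha$-robustly learnable.
\end{itemize}
\end{theorem}

A member of the class is specified by an integer $k$ and a binary matrix $M$. A draw from it is either $0$, a matrix--vector pair $(x,Mx)$, or a name that reveals $k$ and $M$. The pairs weigh about $k$ times as much as the name. So for large $k$, deleting the name costs the adversary much less than failing to learn $M$ costs the learner.

\begin{proof}
Read bit vectors as binary expansions, so that $\F_2^{2d}$ is identified with $X_d=\{0,\dots,2^{2d}-1\}\subset\N$ and the zero vector with $0$. For a $d\times d$ matrix $M$ over $\F_2$ and $\gamma\in(0,1)$, let
\[
G_M=\{(x,Mx):x\in\F_2^d\}\subseteq X_d,
\qquad
p_{\gamma,M}=(1-\gamma)\,\delta_0+\gamma\,U_{G_M}.
\]
Since $0\in G_M$, the support of $p_{\gamma,M}$ is $G_M$.

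For each integer $k\ge1$, super-linearity gives $t_k\ge1$ such that $g(t)\ge(k+1)t$ for all $t\ge t_k$. Set $\eta_k=1/((k+1)t_k)$, so that $k\eta_k<1$. The domain consists of $\N$ and one new point $\langle k,M\rangle$, called a \emph{name}, for each $k\ge 1$ and each square matrix $M$ over $\F_2$ of any size. The class $\cQ_g$ consists of all the distributions
\begin{equation}
\label{eq:q}
q_{k,M}=(1-\eta_k)\,p_{k\eta_k,M}+\eta_k\,\delta_{\langle k,M\rangle}.
\end{equation}
The two assertions of the theorem are Claims~\ref{claim:upper} and~\ref{claim:lower} below.
\end{proof}

\begin{claim}
\label{claim:upper}
The class $\cQ_g$ is realizably learnable from any $n\ge\log(1/\delta)\,g(1/\eps)$ samples.
\end{claim}

\begin{claim}
\label{claim:lower}
For no $\alpha\in\mathbb{R}$ is $\cQ_g$ subtractively $\alpha$-robustly learnable or $\alpha$-robustly learnable.
\end{claim}

\subsection{Proof of Claim~\ref{claim:upper}}

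\begin{proof}
The learner outputs the distribution belonging to the first name in its sample, or $\delta_0$ if there is no name. When the target is $q_{k,M}$, the output is thus $q_{k,M}$ or $\delta_0$. We have $\dtv(q_{k,M},\delta_0)\le k\eta_k+\eta_k=1/t_k$, so both outputs are accurate if $\eps\ge1/t_k$. Otherwise $1/\eps>t_k$, which gives $g(1/\eps)\ge(k+1)/\eps>1/\eta_k$. The name is then absent with probability $(1-\eta_k)^n\le e^{-n\eta_k}\le\delta$.
\end{proof}

\subsection{Proof of Claim~\ref{claim:lower}}

We begin with the count.

\begin{lemma}
\label{lem:count}
Let $\gamma\in(0,1)$, $n\ge1$, and $d=2n+1$. For every deterministic learner $A$ there is a $d\times d$ matrix $M$ such that
\[
\dtv(A(S),p_{\gamma,M})\ge\gamma/4\qquad\text{for all }S\in X_d^n.
\]
For every randomized learner there is an $M$ such that this inequality holds with probability at least $1-2^{-d}$ when $S\sim p_{\gamma,M}^n$.
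\end{lemma}

\begin{proof}
If $M\ne M'$ are $d\times d$ matrices, the kernel of $M-M'$ is a proper subspace, so $Mx\ne M'x$ for at least half of all $x$. Hence $G_M\setminus G_{M'}$ has mass at least $\gamma/2$ under $p_{\gamma,M}$ and mass $0$ under $p_{\gamma,M'}$. Say that a distribution \emph{fits} $M$ if its distance from $p_{\gamma,M}$ is less than $\gamma/4$. By the triangle inequality, a distribution fits at most one $d\times d$ matrix. There are $2^{d^2}$ such matrices and only $2^{2dn}=2^{d^2-d}$ samples $S\in X_d^n$, so some matrix is fitted by no $A(S)$.

If $A$ is randomized, we instead have $\sum_M\Pr[A(S)\text{ fits }M]\le1$ for each fixed $S$. So some $M$ satisfies $\sum_{S\in X_d^n}\Pr[A(S)\text{ fits }M]\le2^{-d}$, and this sum bounds the probability of a fit when $S$ is random.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:lower}]
Increasing $\alpha$ only weakens the requirements, so assume $\alpha\ge0$. Fix an integer $k>4(\alpha+1)$, and put $\gamma=k\eta_k$, $\eps=\eta_k$, and $\delta=1/2$. By~\eqref{eq:q}, every $p_{\gamma,M}$ is an $\eta_k$-subtractive corruption of $q_{k,M}$. In particular, $\dtv(p_{\gamma,M},\cQ_g)\le\eta_k$. A robust learner of either kind would therefore have a sample size $n\ge1$ at which, for every $M$,
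\[
\dtv(A(S),p_{\gamma,M})\le\alpha\eta_k+\eps=(\alpha+1)\eta_k<\gamma/4
\]
with probability at least $1/2$ when $S\sim p_{\gamma,M}^n$. This contradicts Lemma~\ref{lem:count}.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Since $\eta_k$, $\eps$, and $\delta$ are fixed before $M$ is chosen, the argument also covers learners that are told these parameters.

\section{Compression Does Not Imply Robust Compression}
\label{sec:compression}

Sample compression for distributions was introduced by Ashtiani, Ben-David, Harvey, Liaw, Mehrabian, and Plan~\cite{ABHLMP20}. Theorem~4.1 of~\cite{BBKL23} separates its realizable and robust versions, using the theorem of~\cite{ABHLMP20} that robust compression yields agnostic learning. With Lemma~\ref{lem:count}, that theorem is not needed.

A \emph{message} is a finite sequence of domain points together with a finite bit string. A \emph{decoder} is a deterministic map from messages to distributions. An \emph{$\alpha$-robust compression scheme} for $\cC$ is a decoder such that, for each $\eps\in(0,1)$, there are $\tau,b,m\in\N$ with the following property. For every distribution $p$, with probability at least $2/3$ over $S\sim p^m$, some message with at most $\tau$ points of $S$ and at most $b$ bits decodes to within $\alpha\,\dtv(p,\cC)+\eps$ of $p$. A \emph{realizable} scheme need only handle $p\in\cC$. Below we add $\delta_0$ to the class so that the realizable decoder takes values in the class, as~\cite{ABHLMP20} requires.

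\begin{theorem}[Formal version of Theorem~\ref{thm:informal-compression}]
For every super-linear $g$, the class $\cQ_g\cup\{\delta_0\}$ has a realizable compression scheme with $\tau=1$ and $b=0$. It has no $\alpha$-robust compression scheme for any $\alpha\in\mathbb{R}$.
\end{theorem}

\begin{proof}
For the realizable scheme, send a name if the sample contains one, and send nothing otherwise. Decode with the learner of Claim~\ref{claim:upper}, which is also exact on the target $\delta_0$.

Now suppose there is an $\alpha$-robust scheme, where we may assume $\alpha\ge0$. Choose $k$, $\gamma$, and $\eps$ as in the proof of Claim~\ref{claim:lower}, and let $\tau$ and $b$ be the corresponding message sizes. Put $n=\tau+b+2$ and $d=2n+1$. A message of these sizes with points in $X_d$ can be written injectively as an element of $X_d^n$: list its two lengths, its points, and its bits, and pad with zeros. Apply Lemma~\ref{lem:count} to the decoder, viewed as a function of this list and extended arbitrarily to other inputs. We obtain an $M$ such that every such message decodes to distance at least $\gamma/4$ from $p_{\gamma,M}$. But $p_{\gamma,M}$ is supported in $X_d$, so the scheme promises such a message with error at most $(\alpha+1)\eta_k<\gamma/4$, a contradiction.
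\end{proof}

\section{Conclusions}

Separating realizable from robust distribution learning requires a family with infinite sample complexity, but no sharp rate for its finite subfamilies. This leaves room to use graphs of linear maps, for which the lower bound is the inequality $d^2>2dn$. Combined with the identifying atom of~\cite{BBKL23}, that inequality gives their theorem in full, along with its counterpart for compression schemes.

\end{document}
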